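# Promotion Cycles and Reference Effects: A Short Proof that ℓ-up-1-down Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baek, Ma, and Mitrofanov study a seller with a finite set of prices, facing a customer whose reference is the lowest of the last $\ell$ prices. Their main theorem is that if the gain from each price is weakly increasing in the reference, then the long-run average gain is maximized by an "$\ell$-up-1-down" cycle. Such a cycle runs through distinct prices, holding each increase for $\ell$ periods and each decrease for one.

We give a short, self-contained proof of this theorem under the same assumptions. We let $\ell$ tokens follow an arbitrary price cycle. In each period, either the lowest token rises to the current price or all tokens descend to it. The tokens trace out $\ell$-up-1-down cycles whose weighted average is at least as good as the original cycle.

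## 1 Introduction

A deep discount raises sales today, but can make the next few offers look less attractive. Baek, Ma, and Mitrofanov [2025] observed this effect in the daily coupons of a large online retailer, and modeled it by a customer who remembers the best offer of the past $\ell$ days. The seller then faces a Markov Decision Process (MDP) whose number of states is exponential in $\ell$. Their main theorem reduces it to a search over cycles of distinct prices, which takes polynomial time.

This paper gives a simpler proof of that theorem. Subsection 1.1 outlines the argument, and Subsection 1.2 explains what it owes to earlier work.

### 1.1 Theoretical Model and Results (details in Section 2)

**Reference value model.** Prices come from a finite set $\mathcal P$. Offering price $p$ yields gain $g(r,p)$, where the reference $r$ is the minimum of the previous $\ell$ prices. The only assumption on $g$ is *reference-monotonicity*: $g(r,p)$ is weakly increasing in $r$.

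**Characterization of optimal policies.** Arrange some distinct prices in a circle. Repeat a price $\ell$ times if it exceeds its predecessor, and offer it once otherwise. The theorem says that some cycle built in this way has the largest average gain among all price cycles.

**Proof technique.** Think of $\ell$ tokens as $\ell$ copies of the customer. Raising one copy's reference to $p$ takes $\ell$ offers of $p$. Lowering all $\ell$ references to $p$ also takes $\ell$ offers of $p$, one per copy. So each period of the given cycle can be imitated with exactly $\ell$ offers: we raise the lowest copy if it is below the current price, and otherwise lower them all. After $\ell$ prices that are at least $r$, no copy can remain below $r$. Hence the copies never have a lower reference than the real customer, and on average they yield at least as much gain.

**Consequences.** The rule for moving tokens does not look at $g$. It therefore gives an explicit mixture of $\ell$-up-1-down cycles that is at least as good as the given cycle for all reference-monotone gains at once. We also use the tokens to recover the tightness theorem of Baek et al. [2025].

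### 1.2 Related Work

**The original proof.** The model and Theorem 2.3 below are due to Baek et al. [2025, Theorem 4.5], whose proof is the only earlier one we know. It edits the price cycle in two stages. Their Lemma 4.8 locates "low points" and replaces the substrings between them, treating short and long substrings separately and checking that the other references and low points survive. Their Lemma 4.9 is then applied repeatedly to cut the cycle at "reset points", while maintaining the form obtained in the first stage. Our proof replaces the editing by a single pass over the cycle and one invariant. It needs neither kind of special point, and uses neither lemma.

Two ingredients do come from their paper. Our price graph is the reduced MDP that they introduce for computation after proving the theorem (their Subsection 4.4). Our Lemma 2.5(a) is their formula for the value of a cycle in that MDP, and we include its proof. In addition, their Lemma 4.8 averages over $\ell$ replacement substrings, one for each residue modulo $\ell$, which is the closest precursor of our $\ell$ tokens. The new ingredient is the token rule, analyzed in Lemma 2.6.

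**Reference effects and cycle problems.** Pricing against a remembered lowest price is also studied by Nasiry and Popescu [2011], Cohen et al. [2020], and Cohen-Hillel et al. [2023]. Cohen et al. also use a graph representation. Splitting a closed walk into simple cycles, as in Lemma 2.5(b), is a standard argument [Ahuja et al., 1993].

## 2 Theoretical Model and Results

### 2.1 Model

Fix a finite nonempty set $\mathcal P\subset\mathbb R$ of prices and an integer memory length $\ell\ge1$.

**Definition 2.1.** A gain function $g:\mathcal P^2\to\mathbb R$ is *reference-monotone* if $g(r,p)\le g(r',p)$ whenever $r\le r'$.

A *price cycle* of length $c\ge1$ is a sequence $\pi=(\pi_t)_{t\in\mathbb Z}$ in $\mathcal P$ with $\pi_{t+c}=\pi_t$ for all $t$. We write it by listing one period. Its references and its value are
$$
r_t:=\min\{\pi_{t-\ell},\ldots,\pi_{t-1}\},\qquad V(\pi):=\frac1c\sum_{t=1}^{c}g(r_t,\pi_t).
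$$
Rotating the cycle does not change its value.

### 2.2 Characterization of Optimal Policies

Let $k(r,p):=\ell$ if $p>r$, and $k(r,p):=1$ if $p\le r$.

**Definition 2.2.** A *generator cycle* is a list $(\rho_0,\ldots,\rho_{d-1})$ of $d\ge1$ distinct prices, indexed modulo $d$. Replacing each $\rho_i$ by a block of $k(\rho_{i-1},\rho_i)$ copies of $\rho_i$ produces an *$\ell$-up-1-down* price cycle. For $d=1$ this is a constant price.

**Theorem 2.3** (Baek et al. [2025]). *Let $\mathcal P$ be finite, $\ell\ge1$, and $g$ reference-monotone. Then some $\ell$-up-1-down cycle maximizes $V$ over all price cycles.*

There are finitely many generator cycles, so there is a largest value $\lambda$ among $\ell$-up-1-down cycles. We must show that $V(\pi)\le\lambda$ for every price cycle $\pi$.

### 2.3 Proof of Theorem 2.3

The *price graph* has vertex set $\mathcal P$ and an arc $r\to p$ for all $r,p\in\mathcal P$, including loops. This arc has *duration* $k(r,p)$ and *gain* $k(r,p)\,g(r,p)$. Durations and gains add along walks. The simple cycles of the graph, including the loops, are exactly the generator cycles.

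Given a price cycle $\pi$ of length $c$, rotate it so that $\pi_0=\pi_c$ is its smallest price. Place $\ell$ tokens at $\pi_0$. In steps $t=1,\ldots,c$, move them along arcs by the following rule.

> **Up.** If some token is strictly below $\pi_t$, move one lowest token to $\pi_t$.
>
> **Down.** Otherwise, move all $\ell$ tokens to $\pi_t$. A token already there takes the loop.

The following example is only an illustration.

**Example 2.4.** Take $\ell=2$ and the cycle $424341$, a rotation of the one in Example 4.6 of Baek et al. [2025]. Both tokens start at $1$.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| price $\pi_t$ | 4 | 2 | 4 | 3 | 4 | 1 |
| reference $r_t$ | 1 | 1 | 2 | 2 | 3 | 3 |
| first token | 1→4 | | | 4→3 | 3→4 | 4→1 |
| second token | | 1→2 | 2→4 | 4→3 | | 3→1 |

Every column has total duration $2$, and no arc starts below $r_t$. The two walks split into the generator cycles $(1,4)$, $(3,4)$, and $(1,2,4,3)$, with durations $3$, $3$, and $6$. Thus, for any reference-monotone $g$,
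$$
V(424341)\le\tfrac14V(144)+\tfrac14V(344)+\tfrac12V(122443).
$$

**Lemma 2.5.** *(a) The value of an $\ell$-up-1-down cycle is the gain of its generator cycle divided by its duration. (b) The gain of any closed walk is at most $\lambda$ times its duration.*

*Proof.* (a) It suffices to show that every copy of $\rho_i$ is offered at reference $\rho_{i-1}$. Just after the block of the smallest price, the reference equals that price. Proceed around the cycle from there, assuming that the reference just after block $i-1$ is $\rho_{i-1}$. If $\rho_i\le\rho_{i-1}$, the single copy of $\rho_i$ meets reference $\rho_{i-1}$. If $\rho_i>\rho_{i-1}$, the last copy of $\rho_{i-1}$ remains the lowest price in memory for all $\ell$ copies of $\rho_i$. In both cases the reference just after block $i$ is $\rho_i$.

(b) For a simple cycle this follows from (a). Any other closed walk splits at a repeated vertex into two shorter closed walks, so the claim follows by induction. ∎

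**Lemma 2.6.** *The tokens trace $\ell$ closed walks of total duration $\ell c$. If $g$ is reference-monotone, their total gain is at least $\ell c\,V(\pi)$.*

*Proof.* No token is ever below the smallest price $\pi_0=\pi_c$. So step $c$ is a Down step and returns every token to its start. An Up step uses one arc of duration $\ell$, and a Down step uses $\ell$ arcs of duration $1$. So each step has total duration $\ell$.

We claim that *just before step $t$, no token is below $r_t$.* If $t\le\ell$, then $r_t=\pi_0$ and this is clear. If $t>\ell$, each of the $\ell$ preceding steps has a price of at least $r_t$. Such a step moves no token to a price below $r_t$. Moreover, if some token is below $r_t$, the step is an Up step and lifts one such token to at least $r_t$. There are only $\ell$ tokens, so after these $\ell$ steps none is below $r_t$.

Thus every arc used in step $t$ has the form $r\to\pi_t$ with $r\ge r_t$, and so $g(r,\pi_t)\ge g(r_t,\pi_t)$. The durations of these arcs sum to $\ell$, so step $t$ gains at least $\ell\,g(r_t,\pi_t)$. Summing over $t$ proves the lemma. ∎

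*Completing the proof of Theorem 2.3.* By Lemma 2.6 and Lemma 2.5(b),
$$
\ell c\,V(\pi)\ \le\ \text{total gain of the tokens}\ \le\ \lambda\,\ell c .
$$
Hence $V(\pi)\le\lambda$. ∎

### 2.4 Consequences; Tightness of the Characterization

**Non-periodic policies.** No MDP theory is needed to pass from cycles to arbitrary price sequences $p_1,p_2,\ldots$. Regard $p_1\cdots p_T$ as a price cycle. This can alter only the first $\ell$ references, whatever the customer's initial memory. For reference-monotone $g$, the total gain in the first $T$ periods is therefore at most $T\lambda+\ell(\max g-\min g)$. So no sequence has a long-run average gain above $\lambda$, and repeating a best $\ell$-up-1-down cycle attains it.

**One mixture for all gain functions.** The construction also preserves how often each price is offered.

**Corollary 2.7.** *For each price cycle $\pi$ there are $\ell$-up-1-down cycles $\sigma_1,\ldots,\sigma_m$ and positive weights $w_1,\ldots,w_m$ summing to $1$, chosen independently of $g$, such that*
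$$
V(\pi)\le\sum_{j=1}^m w_jV(\sigma_j)\qquad\text{for every reference-monotone } g.
$$
*The frequency of each price in $\pi$ equals the weighted average of its frequencies in the $\sigma_j$.*

*Proof.* Split the tokens' walks into generator cycles, and weight each by its duration divided by $\ell c$. Lemmas 2.5(a) and 2.6 give the inequality. For the frequency of a price $q$, apply it to the two reference-monotone functions $g(r,p)=\pm\mathbf 1(p=q)$. ∎

**Tightness.** No generator cycle can be omitted from the characterization. The proof of Theorem 2.3 does not use this fact, which we include for completeness.

**Theorem 2.8** (Baek et al. [2025, Theorem 4.10]; proven in Appendix A). *For every $\ell\ge1$ and every generator cycle in $\mathcal P$, there is a reference-monotone $g$ for which the associated $\ell$-up-1-down cycle is the only optimal price cycle, up to rotation and repetition.*

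## 3 Conclusion

The optimality of $\ell$-up-1-down cycles under reference-monotonicity comes from using the number $\ell$ twice. Raising one token costs as much time as lowering all $\ell$ of them, and a memory of $\ell$ periods is long enough to raise every token. The rest of the proof is the decomposition of closed walks into simple cycles.

## A Proof of Theorem 2.8

We use essentially the gain function of Baek et al. [2025], and use the tokens to compare against all price cycles.

Let $\rho=(\rho_0,\ldots,\rho_{d-1})$ be the generator cycle. The function $f(r,p):=(r-p)/k(r,p)$ is strictly increasing in $r$. Choose a constant $M$ with $-M<\min f$, and set
$$
g(r,p):=\begin{cases}f(\rho_{i-1},\rho_i),&\text{if } p=\rho_i\text{ and } r\ge\rho_{i-1}\text{ for some } i,\\ -M,&\text{otherwise.}\end{cases}
$$
Then $g$ is reference-monotone, and $g\le f$ with equality exactly on the arcs of $\rho$. In other words, the gain of an arc $r\to p$ is at most $r-p$, with equality exactly on those arcs. The differences $r-p$ sum to zero around a closed walk. So every closed walk has gain at most $0$, with equality exactly when it uses only arcs of $\rho$. By Lemma 2.5(a) and Theorem 2.3, the $\ell$-up-1-down cycle of $\rho$ is optimal and has value $0$.

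Now let $\pi$ be any optimal price cycle. By Lemma 2.6 its tokens have total gain at least $0$, so they use only arcs of $\rho$. Suppose that all tokens are at $\rho_{i-1}$ and some steps remain. Every step moves a lowest token, so the next price must be $\rho_i$.

- If $\rho_i\le\rho_{i-1}$, this one step moves all tokens to $\rho_i$.
- If $\rho_i>\rho_{i-1}$, the tokens move one at a time, and the price must be $\rho_i$ as long as a token remains at $\rho_{i-1}$. This takes exactly $\ell$ steps. These are Up steps and step $c$ is a Down step, so the period cannot end during them.

In both cases, a block of $k(\rho_{i-1},\rho_i)$ copies of $\rho_i$ brings all tokens to $\rho_i$. The tokens start together and finish where they started. Hence $\pi$ consists of whole repetitions of the $\ell$-up-1-down cycle of $\rho$, up to rotation. ∎
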